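# A Short Convergence Proof for Activation Compressed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation Compressed Training (ACT) saves memory by back-propagating through compressed activations, at the price of a biased gradient. The main theorem of GACT (Liu et al., 2022) bounds the effect of this bias for arbitrary architectures. This paper gives a proof in three displayed inequalities, which also improves the constants and doubles the range of learning rates. One correction to the statement is unavoidable. GACT assumes a bound on the mean norm of a linearization error, but its proof uses a bound on the mean square. We show that the theorem is false under the former, and prove its full conclusion under the latter. For the assumption as printed, we determine the missing term up to a constant factor.

## 1 Introduction

Much of the memory used to train a neural network holds tensors saved for the backward pass. ACT stores these tensors in compressed form. Since the backward pass is nonlinear, even an unbiased compressor generally produces a biased gradient, and the classical guarantee for stochastic gradient descent (SGD) does not apply.

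Liu et al. [1] address this by splitting the gradient into an unbiased linearization, with variance at most $\sigma^2$, and a remainder of size at most $b$. For a $\beta$-smooth loss $\mathcal L$ with initial gap $F=\mathcal L(\theta_0)-\mathcal L_*$ and a learning rate $\eta<1/(2\beta)$, their Theorem 1 asserts

$$
\min_{0\le t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{4F}{\eta T}+3b^2+\eta\beta\sigma^2. \tag{1}
$$

The variance term is exactly that of unbiased SGD. Obtaining it takes some care, because the remainder is random and correlated with the noise of the linearization.

In this work, we write the smoothness bound as a difference of two squares *before* splitting the gradient. All the randomness then lies in one square, and a single use of Young's inequality removes the remainder, whatever its correlation with the noise. Our contributions are:

- We give a short proof of Eq. (1), with better constants, when $b$ bounds the root mean square of the remainder. This is how the proof in [1] uses $b$ (Thm. 1).
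- We show that Eq. (1) is false when $b$ bounds only the mean norm, as printed in [1]. The literal statement therefore cannot be proved (Prop. 1).
- We prove that Eq. (1) holds under the printed assumptions after adding one term, whose order is optimal (Thm. 2).

## 2 Related Work

**Activation Compressed Training.** ActNN [2] designs compression so that the gradient stays unbiased, and Wei et al. [3] obtain unbiasedness by compressing only for linear operators. Kong et al. [4] track perturbations through a chain of operators under regularity assumptions on each one. We work in the architecture-free setting of GACT [1]. The formulation and the linearized gradient are theirs.

**Unbiased SGD.** Summing a one-step descent inequality is the standard analysis of nonconvex SGD; see Ghadimi and Lan [5] and Bottou et al. [6, Thm. 4.8]. We follow this outline. Completing a square and Young's inequality are also standard. What we add is a way of applying them that handles bias and correlation together.

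**Biased SGD.** The closest earlier argument, and the simplest we know, is that of Ajalloeian and Stich [7]; see [8] for a survey and generalization. For a gradient with bias at most $\zeta$ and total variance at most $v^2$, their Lemma 3 gives the bound $2F/(\eta T)+\zeta^2+\eta\beta v^2$ when $\eta\le1/\beta$. Their bias is deterministic given the iterate, so applying this to ACT requires a reduction. The result is Eq. (1) up to constant factors, but not Eq. (1) itself (Sec. 3.3).

**Heavy-Tailed Noise.** Noise of infinite variance can make SGD diverge in mean square [9, Remark 1]. Our counterexample is a finite-variance version of this observation. It is realized inside ACT with the Bernoulli compressor from a footnote of [1].

## 3 Formulation

Vector norms are Euclidean, and $\mathrm{Var}[X]=\mathbb E\|X\|^2-\|\mathbb EX\|^2$.

### 3.1 Activation Compressed Training

Let $\mathcal L(\theta)=\mathbb E_x\,\ell(x;\theta)$ be the average loss over a dataset. The forward pass saves a *context* $h=h(x;\theta)$, from which the backward pass computes $g(h;\theta)=\nabla_\theta\ell(x;\theta)$. ACT replaces $h$ by $Q(h)$, where $Q$ is a random compressor with $\mathbb E_Q\,Q(h)=h$. Drawing a fresh datum and fresh compression randomness at each step, it iterates

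$$
\theta_{t+1}=\theta_t-\eta G,\qquad G:=g\big(Q(h(x;\theta_t));\theta_t\big). \tag{2}
$$

As in [1], $g$ is differentiable in $h$, with Jacobian $J$. Write $\Delta h=Q(h)-h$. At any parameter $\theta$, the *linearized gradient* and the *linearization error* are

$$
\hat g:=g(h;\theta)+J(h,\theta)\Delta h,\qquad d:=G-\hat g .
$$

Given $x$, the matrix $J$ is fixed and $\Delta h$ has mean zero. Hence $\mathbb E\hat g=\nabla\mathcal L(\theta)$. This is the only property of the linearization that the convergence proof needs.

### 3.2 Convergence of ACT

**Theorem 1.** *Suppose that:*

**A1.** *$\mathcal L$ is differentiable and its gradient is $\beta$-Lipschitz.*

**A2.** *$\mathcal L\ge\mathcal L_*$.*

**A3′.** *$\mathbb E\|d\|^2\le b^2$ at every $\theta$.*

**A4.** *$\mathrm{Var}[\hat g]\le\sigma^2$ at every $\theta$.*

*Then, for $0<\eta<1/\beta$ and $T\ge1$, the iterates of Eq. (2) satisfy*

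$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2F}{\eta T}+\frac{b^2}{1-\eta\beta}+\eta\beta\sigma^2 . \tag{3}
$$

For $\eta<1/(2\beta)$, the middle term is at most $2b^2$. Since a minimum is at most an average, Eq. (1) follows. At $b=0$, Eq. (3) is the classical bound for unbiased SGD.

**Remark:** A1, A2 and A4 are the assumptions of [1]. Their third assumption is printed as

**A3.** $\mathbb E\|d\|\le b$ at every $\theta$.

However, their estimate of $\mathbb E\|G\|^2$ replaces $\mathbb E\|d\|^2$ by $b^2$, which requires A3′. Sec. 4 shows that no other argument can make do with A3.

### 3.3 Structure of the Proof

Let $m=\nabla\mathcal L(\theta_t)$. By smoothness, one step changes the loss by at most

$$
\frac{\|m-\eta\beta G\|^2-\|m\|^2}{2\beta}.
$$

Young's inequality replaces $G$ by $\hat g$ in the first square, for every realization of the randomness. The expectation of the new square depends only on the mean and variance of $\hat g$. Summing over $t$ finishes the proof, which is given in full in Appendix A.1.

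The argument in [1] splits $G$ into three parts and estimates the linear and quadratic terms of the smoothness bound separately. It then sums the shifted quantity $(\|m\|-b)^2$ and removes the shift with a further inequality. It is also incomplete even under A3′. It omits the cross term $2\mathbb E\langle d,\hat g-m\rangle$, drops $\eta b^2/2$ when completing a square, and loses a factor of two on the variance term in the last step. Our proof needs neither the separate estimates nor the shift, and that cross term never arises.

The route through [7] first needs their lemma, whose proof is about as long as ours. One then recenters $d$, bounds the bias by $b$ with Jensen's inequality, and bounds the total variance by $(\sigma+b)^2$ with Minkowski's inequality. Under A3′, this gives

$$
\frac{2F}{\eta T}+b^2+\eta\beta(\sigma+b)^2 .
$$

For large $T$, this exceeds the right side of Eq. (1) whenever $0<b\le\eta\beta\sigma$. That range includes the accurate compression regime that motivates [1]. Our proof avoids the reduction and covers this range.

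## 4 Measuring the Linearization Error

We now justify the use of A3′ and show what remains true without it. The proof of Thm. 1 does not depend on this section.

### 4.1 Mean Norm

A3 permits errors that are rare but very large. These dominate the expected squared gradient.

**Proposition 1.** *Let $\beta>0$, $0<\eta<1/\beta$ and $0<b\le r$. There is a one-dimensional ACT instance with $\mathcal L(\theta)=\beta\theta^2/2$ such that, at every $\theta$,*

$$
\mathrm{Var}[\hat g]=0,\qquad \mathbb E|d|=b,\qquad \mathbb E d^2=r^2 .
$$

*Let $s=\sqrt{\eta\beta(r^2-b^2)/(2-\eta\beta)}$. Started at $\theta_0=-(b+s)/\beta$, its iterates satisfy*

$$
\mathbb E|\nabla\mathcal L(\theta_t)|^2\ \ge\ b^2+s^2\ \ge\ \tfrac12\eta\beta r^2\qquad\text{for all }t\ge0 .
$$

For example, take $\beta=b=\sigma=1$, $\eta=1/4$ and $r=8$. Then A1, A2, A3 and A4 hold, with $s=3$, $\theta_0=-4$ and $F=8$. At $T=32$, the left side of Eq. (1) is at least $10$, while the right side is $7.25$. Since $r$ and then $T$ can be taken arbitrarily large, enlarging the constants does not help.

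Any valid bound under A3 must therefore allow for a term of order $\eta\beta r^2$. One such term suffices:

**Theorem 2.** *Assume A1, A2, A3 and A4, and let $r^2=\sup_\theta\mathbb E\|d\|^2\in[0,\infty]$. For $0<\eta\le1/(2\beta)$ and $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{3F}{2\eta T}+\frac98b^2+\eta\beta\sigma^2+3\eta\beta r^2 .
$$

Thus Eq. (1) holds under the printed assumptions whenever $\eta\beta r^2\le\frac58b^2$. By Prop. 1, it can fail for small $\sigma$ and large $T$ whenever $\eta\beta r^2>6b^2$.

### 4.2 Mean Square

In [1], the theorem is used to argue that $b^2$ is of higher order than the variance caused by compression. For stochastic rounding, this conclusion survives the change to A3′.

**Proposition 2.** *Suppose that, for all $x$ and $\theta$, the map $J(\cdot,\theta)$ is $\gamma$-Lipschitz in operator norm, the coordinates of $\Delta h$ are independent and at most $\delta$ in absolute value, and $\mathrm{Var}_Q[\Delta h]\le V$. Then A3′ holds with*

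$$
b^2=\tfrac14\gamma^2V(V+\delta^2).
$$

For stochastic rounding, $\delta$ is the largest grid spacing. As the grid is refined, $b^2=o(V)$.

## 5 Conclusion

The GACT bound follows from the descent lemma, one use of Young's inequality, and the definition of variance. The proof gives smaller constants and allows every learning rate below $1/\beta$. It measures the linearization error in mean square, as the original proof implicitly does. With only the printed bound on the mean norm, the theorem is false, and an additional term of order $\eta\beta\sup_\theta\mathbb E\|d\|^2$ is necessary and sufficient.

## Appendix A: Proof of Theorems

Throughout, $a=\eta\beta\in(0,1)$. The only result we import is the descent lemma [10, Lemma 1.2.3]: under A1, $\mathcal L(\theta+u)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),u\rangle+\frac\beta2\|u\|^2$ for all $\theta$ and $u$.

### A.1 Theorem 1: Convergence of ACT

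*Proof.* Condition on $\theta_t$, and put $m=\nabla\mathcal L(\theta_t)$ and $w=m-aG$. The descent lemma gives

$$
2\beta\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)\le-2a\langle m,G\rangle+a^2\|G\|^2=\|w\|^2-\|m\|^2 . \tag{4}
$$

Let $c=1-a(1-a)\in(0,1)$. Since $m-a\hat g=w+ad$, Young's inequality $2|\langle w,d\rangle|\le(1-a)\|w\|^2+\|d\|^2/(1-a)$ gives

$$
\|m-a\hat g\|^2\ge\|w\|^2+2a\langle w,d\rangle\ge c\|w\|^2-\frac{a}{1-a}\|d\|^2 . \tag{5}
$$

By $\mathbb E\hat g=m$ and A4, the left side has expectation at most $(1-a)^2\|m\|^2+a^2\sigma^2$, where $(1-a)^2=c-a$. So Eq. (4), Eq. (5) and A3′ yield

$$
\frac{2c}{\eta}\,\mathbb E\big[\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big]\le\frac ca\big(\mathbb E\|w\|^2-\|m\|^2\big)\le-\|m\|^2+\frac{b^2}{1-a}+a\sigma^2 . \tag{6}
$$

Take total expectations, which are finite by A2 and induction on Eq. (6), and average over $t<T$. The left side telescopes to at least $-2cF/(\eta T)\ge-2F/(\eta T)$, which proves Eq. (3). ∎

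### A.2 Proposition 1: The Counterexample

*Proof.* Since $r\ge b$, we have $b^2/(r^2+3b^2)\le1/4$. So we can choose $p\in(0,1)$ and $q=1-p$ with $pq=b^2/(r^2+3b^2)$. Let the dataset be the single point $x=p$, and set

$$
\varphi(x)=\frac{b(x-p)^2}{pq},\qquad \ell(x;\theta)=\frac\beta2\theta^2+\theta\varphi(x).
$$

The context is the input, $h(x;\theta)=x$, and the backward pass is $g(h;\theta)=\beta\theta+\varphi(h)$. Let $Q$ be unbiased stochastic rounding to the integers, so that $Q(p)\sim\mathrm{Bernoulli}(p)$.

As $\varphi(p)=\varphi'(p)=0$, we have $\mathcal L(\theta)=\beta\theta^2/2$, and $\hat g=\beta\theta$ has variance zero. The error $d=\varphi(Q(p))$ equals $bq/p$ with probability $p$ and $bp/q$ with probability $q$. Therefore

$$
\mathbb Ed=\mathbb E|d|=b,\qquad \mathbb Ed^2=b^2\,\frac{p^3+q^3}{pq}=b^2\Big(\frac1{pq}-3\Big)=r^2 .
$$

The gradients $m_t=\beta\theta_t$ obey $m_{t+1}=(1-a)m_t-ad_t$, where the $d_t$ are independent copies of $d$. We have $m_0=-b-s$ and $a^2\mathrm{Var}[d]=(1-(1-a)^2)s^2$. Induction then gives

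$$
\mathbb Em_t=-b-(1-a)^ts,\qquad \mathrm{Var}[m_t]=\big(1-(1-a)^{2t}\big)s^2 .
$$

Hence

$$
\mathbb Em_t^2=b^2+2bs(1-a)^t+s^2\ge b^2+s^2\ge b^2+\tfrac a2(r^2-b^2)\ge\tfrac a2r^2 .\qquad∎
$$

### A.3 Theorem 2: Convergence under the Printed Assumptions

*Proof.* We may assume $r<\infty$. Condition on $\theta_t$, and put $m=\nabla\mathcal L(\theta_t)$ and $\epsilon=\hat g-m$, so that $\mathbb E\epsilon=0$. The usual expansion of the descent lemma for an inexact gradient (as in [11, Eq. (11)]) gives

$$
\frac1\eta\,\mathbb E\big[\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big]\le-\Big(1-\frac a2\Big)\|m\|^2-(1-a)\langle m,\mathbb Ed\rangle+\frac a2\,\mathbb E\|\epsilon+d\|^2 .
$$

A3 implies $\|\mathbb Ed\|\le b$. By Young's inequality,

$$
-(1-a)\langle m,\mathbb Ed\rangle\le\frac{(1-a)^2}{3}\|m\|^2+\frac34b^2,\qquad \mathbb E\|\epsilon+d\|^2\le\frac43\sigma^2+4r^2 .
$$

For $a\le\frac12$, we have $1-\frac a2-\frac{(1-a)^2}3=\frac23+\frac{a(1-2a)}6\ge\frac23$. Consequently,

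$$
\frac1\eta\,\mathbb E\big[\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big]\le-\frac23\|m\|^2+\frac34b^2+\frac23a\sigma^2+2ar^2 .
$$

Average over $t<T$ as in Appendix A.1 and multiply by $3/2$. ∎

### A.4 Proposition 2: The Mean Square of the Error

*Proof.* Since $d=\int_0^1\big(J(h+\tau\Delta h,\theta)-J(h,\theta)\big)\Delta h\,\mathrm d\tau$, we have $\|d\|\le\frac\gamma2\|\Delta h\|^2$. By independence of the coordinates,

$$
\mathbb E_Q\|\Delta h\|^4=\big(\mathbb E_Q\|\Delta h\|^2\big)^2+\sum_j\mathrm{Var}_Q\big[(\Delta h_j)^2\big]\le V^2+\delta^2\sum_j\mathbb E_Q(\Delta h_j)^2\le V^2+\delta^2V .
$$

Multiply by $\gamma^2/4$ and average over $x$. ∎
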